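# Tightening Robustness Verification of MaxPool-based Neural Networks beyond the Neuron-wise Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Incomplete robustness verifiers enclose each non-linear function between two linear bounds, and they lose precision in the zone between those bounds. Ti-Lin, due to Xiao et al., minimizes this zone for a single MaxPool neuron. It does not account for the preceding activation or for inputs shared between windows. We present **Joint-Lin**, a family of linear bounds that accounts for both.

For an activation followed by MaxPool, we give the tightest upper bound for every continuous activation, and the tightest lower bound for convex and S-shaped activations such as Sigmoid, Tanh and Arctan. For a whole layer with overlapping windows and a piecewise linear activation, we show that the tightest bounds are computable in polynomial time in one dimension and are NP-hard to compute in two. Nevertheless, for each fixed $\varepsilon>0$, a zone within a factor $1+\varepsilon$ of the minimum can be computed in time linear in the image size. The same holds for any fixed stack of convolution, piecewise linear activation and pooling layers. In contrast, bounding each window separately can exceed the minimum by an arbitrarily large factor.

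## 1. Introduction

Small input perturbations can change the decision of a neural network, so safety-critical applications call for certified robustness. Exact verification is NP-hard already for ReLU networks [3]. Scalable verifiers therefore replace non-linear functions by upper and lower linear bounds. The volume between the two bounds, called the over-approximation zone, is a standard measure of their quality.

Xiao et al. [1] proved that their Ti-Lin bounds minimize this volume for $\max\{x_1,\dots,x_n\}$ on a box. This *neuron-wise tightest* property leaves two losses uncontrolled.

The first arises because MaxPool usually follows an activation, and composing optimal bounds need not give optimal bounds. MaxLin [2] and Hybrid-Lin [1] address the upper bound when the activation is ReLU. They give no optimality guarantee for the S-shaped activations on which both papers also experiment.

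The second arises because a verifier must bound a weighted sum of many MaxPool outputs. When windows overlap, as in the $3\times3$, stride-2 pooling of AlexNet and ResNet, their worst cases may be incompatible and their non-linearities may cancel.

We extend the optimality theorem of [1] in three steps.

- **Blocks** (Theorems 1 and 2). We construct the tightest bounds for $\max_i\sigma(x_i)$. The upper bound allows any continuous $\sigma$, and the lower bound allows any convex or S-shaped $\sigma$. The identity activation recovers the optimum of [1].
- **Layers** (Theorem 3). The block bounds are tightest for a whole layer with disjoint windows. For piecewise linear activations, overlapping windows can be handled exactly in polynomial time in one dimension. In two dimensions, every overlapping choice of square window and stride is NP-hard.
- **Stacks** (Theorems 4 and 5). Bounds on image patches can be combined into a zone within a factor $1+O(r/b)$ of the minimum, where $r$ is the receptive field and $b\ge2r$ is the patch side. The guarantee is independent of the weights, the input box and the image size. In two dimensions its rate is optimal among patch decompositions.

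In summary, the reference point for tightness moves from one neuron to an entire convolutional stack. Our results are theoretical, and we report no benchmark experiments.

## 2. Related work

**Robustness verification for MaxPool-based networks.** CNN-Cert [4], DeepPoly [5], 3DCertify [6] and Ostrovsky et al. [7] give linear relaxations of one MaxPool neuron. Ti-Lin [1] and MaxLin [2] are the closest works to ours. We use the midpoint criterion and the antipodal-point argument of [1], and our upper bound generalizes the one-variable form of [2].

Anderson et al. [8] describe the convex hull of a maximum of affine functions. This covers one ReLU+MaxPool window, but not non-convex activations or several windows jointly. Carrasco and Muñoz [9] convexify an S-shaped function of one affine form. PRIMA [10] and WraAct [11] approximate the hulls of groups of neurons, without a ratio guarantee for a whole layer.

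**Envelopes and local decompositions.** Luedtke et al. [12] compare term-by-term relaxations with the convex hull for multilinear functions. Du [13] groups local functions before taking concave closures.

Several of our tools are classical. The threshold in our upper bound is related to the Lai–Robbins bound on expected maxima [14]. Conditioning on the position and value of a maximum appears in [15], and the conversion of dynamic programs into linear programs is due to [16]. Our patch construction combines shifting [17, 18] with inclusion–exclusion over clusters [20]. For planar Ising energies, hardness and approximation schemes were established in [21] and [19], respectively. Our guarantee differs in that it holds for arbitrary continuous local terms and is relative to the smallest zone, which cancellation can make arbitrarily small.

## 3. Preliminaries

### 3.1. Linear approximation

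Let $D=\prod_i[l_i,u_i]$ with $l_i<u_i$, and let $\boldsymbol m=(\boldsymbol l+\boldsymbol u)/2$.

**Definition 1 (Sound linear bounds).** Affine functions $L,U$ are *sound* for a continuous $g:D\to\mathbb R$ if $L\le g\le U$ on $D$. Their *height* is $U(\boldsymbol m)-L(\boldsymbol m)$.

The volume $\int_D(U-L)$ equals $\operatorname{vol}(D)$ times the height [1]. Since $U-L$ is also non-negative at $2\boldsymbol m-\boldsymbol x$, the error of either bound at any $\boldsymbol x\in D$ is at most twice the height.

Let $\operatorname{cav}(g)$ be the least value of $U(\boldsymbol m)$ over sound upper bounds, and $\operatorname{vex}(g)$ the greatest value of $L(\boldsymbol m)$ over sound lower bounds. Both are attained, and

$$
\operatorname{cav}(g)=\max_{\mathbb EX=\boldsymbol m}\mathbb E g(X),\qquad
\operatorname{vex}(g)=\min_{\mathbb EX=\boldsymbol m}\mathbb E g(X),\tag{1}
$$

where $X$ ranges over finitely supported random points of $D$. This is standard [24]: the convex hull of the graph is compact, and its supporting hyperplanes over the interior point $\boldsymbol m$ are non-vertical. The minimum height is
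$$H(g)=\operatorname{cav}(g)-\operatorname{vex}(g).$$

For a set $P$ of inputs, define
$$g_P(\boldsymbol x)=g(\boldsymbol x\text{ on }P,\ \boldsymbol m\text{ elsewhere})-g(\boldsymbol m).$$

**Lemma 1.** We have $H(-g)=H(g)$ and $H(g_P)\le H(g)$. Moreover, $\operatorname{cav}$, $\operatorname{vex}$ and $H$ are additive over functions of disjoint sets of inputs.

*Proof.* For the first two claims, negate or restrict an optimal pair of bounds. For additivity, adding optimal bounds gives one inequality, and combining independent optimizers of (1) gives the other. ∎

### 3.2. Levels of tightness

An activation+MaxPool *block* computes
$$f(\boldsymbol x)=\max_{1\le i\le n}\sigma(x_i),\qquad n\ge2.$$
When backsubstitution reaches a layer of such blocks, it must bound

$$
\Phi(\boldsymbol x)=\sum_W c_W\max_{i\in W}\sigma(x_i),\tag{2}
$$

where $W$ ranges over the windows and the weights $c_W$ have arbitrary signs. We write $N$ for the number of inputs of the layer.

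**Definition 2 (Tightest bounds).** A sound pair for $g$ is *$(1+\varepsilon)$-tight* if its height is at most $(1+\varepsilon)H(g)$, and *tightest* if its height equals $H(g)$. We say *neuron-wise*, *block-wise* or *layer-wise* tightest when $g$ is the plain maximum, $f$ or $\Phi$, respectively.

We call $\sigma$ *S-shaped* if it is non-decreasing and continuously differentiable, and $\sigma'$ strictly increases up to some point $z_*$ and strictly decreases after it. Sigmoid, Tanh and Arctan are examples. We write $T_s$ for the tangent to $\sigma$ at $s$.

## 4. Joint-Lin: linear bounds for blocks, layers and stacks

The proofs of all theorems are in the Appendix.

### 4.1. Tight linear approximation for activation+MaxPool

The lower bound is built from a planar convex hull. Put $v_0=w_0=\max_i l_i$. Let $G$ be the least concave non-decreasing function on $[v_0,\infty)$ such that $G(v_0)\ge v_0$ and $G(u_i)\ge m_i$ whenever $u_i>v_0$. Its vertices, from left to right, are
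$$(v_0,w_0)\quad\text{and}\quad(v_k,w_k)=(u_{i_k},m_{i_k}),\qquad k=1,\dots,q.$$

Let $p_k$ be the slope of $G$ on $[v_{k-1},v_k]$, and let $p_{q+1}=0$. We have $m_i-v_0\le(u_i-v_0)/2$, with equality when $l_i=v_0$. Hence
$$\tfrac12=p_1>\dots>p_q>0,\qquad w_q=\max_i m_i.$$
The line of slope $p_{k+1}$ through $(v_k,w_k)$ meets the diagonal at
$$s_k=\frac{w_k-p_{k+1}v_k}{1-p_{k+1}},\qquad k=0,\dots,q.$$
Thus $v_0=s_0<\dots<s_q=w_q$, and $s_k<v_k$ for $k\ge1$.

**Theorem 1.** The following bounds are sound for $f(\boldsymbol x)=\max_i\sigma(x_i)$.

**Upper linear bound** ($\sigma$ continuous). Let $M_i=\max_{[l_i,u_i]}\sigma$, and label the inputs so that $M_1\ge M_2$ are the two largest of these values. Take $U(\boldsymbol x)=\lambda(x_1)$, where $\lambda$ is a tightest upper line for
$$\gamma(z)=\max\{\sigma(z),M_2\},\qquad z\in[l_1,u_1].$$

**Lower linear bound** ($\sigma$ convex). Choose $i$ maximizing $\sigma(m_i)$. Take a supporting line of $\sigma$ at $m_i$, evaluated at $x_i$.

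**Lower linear bound** ($\sigma$ S-shaped). Let $j\in\{1,\dots,q\}$ be the least index with $T_{s_j}(v_j)\ge\sigma(v_j)$, and let $j=q+1$ if there is none.

- *Case 1:* if $j\le q$ and $T_{s_{j-1}}(v_j)<\sigma(v_j)$, choose $s\in(s_{j-1},s_j]$ with $T_s(v_j)=\sigma(v_j)$. It exists by continuity.
- *Case 2:* otherwise, put $s=s_{j-1}$.

Set $h_k=T_s(v_k)$ for $0\le k<j$ and $h_k=\sigma(v_k)$ for $j\le k\le q$. With $\beta_k=(h_k-h_{k-1})/(v_k-v_{k-1})$ and $\beta_{q+1}=0$, take
$$L(\boldsymbol x)=h_0+\sum_{k=1}^q(\beta_k-\beta_{k+1})(x_{i_k}-v_0).$$

### 4.2. Block-wise tightest property

**Theorem 2.** The bounds of Theorem 1 satisfy $U(\boldsymbol m)=\operatorname{cav}(f)$ and $L(\boldsymbol m)=\operatorname{vex}(f)$. In particular, they are block-wise tightest for every convex or S-shaped activation.

For the identity activation, these values are $(u_1+\max\{l_1,u_2\})/2$ and $\max_i m_i$, which are the values attained by Ti-Lin.

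One input always suffices for the upper bound. The S-shaped lower bound generally combines several inputs, whereas Ti-Lin and MaxLin select only one.

Given the $M_i$, the upper bound takes $O(n)$ comparisons and one univariate relaxation. The S-shaped lower bound takes $O(n\log n)$ operations and the solution of at most one scalar equation.

### 4.3. Layer-wise tightest property

**Theorem 3.** Let $\Phi$ be as in (2).

1. If the windows are disjoint, the weighted sum of block-wise tightest bounds is layer-wise tightest. Here the upper and lower bounds are exchanged when $c_W<0$.
2. Suppose that the windows are arbitrary intervals of $\{1,\dots,N\}$, that $\sigma$ is continuous and piecewise linear, and that all data are rational. Then layer-wise tightest bounds are given by two linear programs of polynomial size.
3. Fix a window size $K\times K$ and a stride $\tau<K$, and let $\sigma$ be ReLU or the identity. Then computing layer-wise tightest bounds is NP-hard. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $(1+\varepsilon)$-tight bounds in time polynomial in the input length and $1/\varepsilon$.

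Part 2 does not require monotonicity. For another continuous activation, such as GELU, apply it to a piecewise linear approximation with uniform error $\delta$, and move each bound outward by $\delta\sum_W|c_W|$. The resulting height is at most $H(\Phi)+4\delta\sum_W|c_W|$.

### 4.4. Nearly tightest bounds for convolutional stacks

Now place the inputs at positions of $\mathbb Z^d$, allowing several channels per position. We measure side lengths in numbers of positions. Call $\Phi$ *$r$-local* if it is a sum of continuous terms, each depending only on the inputs in a cube of side $r$.

The function (2) with $K\times K$ windows is $K$-local. More generally, every linear functional of the output of a convolutional stack with receptive field $r$ is $r$-local.

Put $\rho=r-1$ and fix an integer $t\ge1$. Let $\mathcal P$ consist of all axis-parallel patches in $\mathbb Z^d$ that meet the image and have each side length equal to $\rho$ or $\rho+t$. Define
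$$\operatorname{sgn}(P)=(-1)^{\#\{\text{axes along which }P\text{ has length }\rho\}}.$$

**Theorem 4.** Let $\Phi$ be $r$-local, and let $L_P,U_P$ be tightest bounds for $\operatorname{sgn}(P)\Phi_P$. Then
$$
L=\Phi(\boldsymbol m)+t^{-d}\sum_{P\in\mathcal P}L_P,\qquad
U=\Phi(\boldsymbol m)+t^{-d}\sum_{P\in\mathcal P}U_P
$$
are sound for $\Phi$, and
$$
U(\boldsymbol m)-L(\boldsymbol m)\le\Big(1+\frac{4(r-1)}t\Big)^dH(\Phi).\tag{3}
$$

Consequently, fix $\varepsilon\in(0,1]$ and a stack architecture, meaning its dimension, depth, kernel sizes, strides, channel counts and piecewise linear activations. For all weights, input boxes and output functionals, $(1+\varepsilon)$-tight bounds can be computed with $O(N)$ arithmetic operations.

The constant in $O(N)$ is large. For one two-dimensional activation+MaxPool layer, each patch can be handled by linear programs of size $(2/\varepsilon)^{O(1/\varepsilon)}$. Theorem 3 rules out polynomial dependence on $1/\varepsilon$ unless $\mathrm P=\mathrm{NP}$. The next theorem shows, without a complexity assumption, that patches of side $\Omega(r/\varepsilon)$ are needed.

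**Theorem 5.** Let $\tau<K\le b$. There is a layer (2) with $K\times K$ windows, stride $\tau$, identity activation and $H(\Phi)>0$ that has the following property. If $\Phi$ is written in any way as a sum of continuous functions, each depending on one $b\times b$ patch, and sound bounds for the summands are added, then the height is at least
$$\Big(1+\frac K{20b}\Big)H(\Phi).$$

## 5. Analytical evaluation

### 5.1. Performance on a single block

Take a $2\times2$ window after Tanh, with $x_1\in[0,1]$, $x_2\in[-1,3]$ and $x_3,x_4\in[-2,-1]$. The vertices of $G$ are $(0,0)$, $(1,\frac12)$ and $(3,1)$, and we get $j=1$ and $s=0$. To four decimals, Theorem 1 gives
$$L=0.6449x_1+0.1167x_2,\qquad U=0.7616+0.0675(x_2+1).$$
In the table, Ti-Lin and MaxLin are composed with the tightest lines for Tanh.

| Method | $L(\boldsymbol m)$ | $U(\boldsymbol m)$ | Height |
|---|---|---|---|
| Ti-Lin | 0.3808 | 1.3249 | 0.9441 |
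| MaxLin | 0.3808 | 0.9640 | 0.5832 |
| Joint-Lin | 0.4392 | 0.8966 | **0.4574** |

Tuning separate bounds for the activation and for MaxPool cannot remove the loss. Let $y_i=\operatorname{vex}(\sigma|_{[l_i,u_i]})$. Substituting sound activation lines into a sound lower bound $L'$ for MaxPool gives a midpoint value of at most $L'(\boldsymbol y)\le\max_i y_i$.

For example, take Tanh with $x_1\in[-R,R^2]$ and $x_2\in[0,1/R]$, and let $R\to\infty$. Then $\max_i y_i\to0$ and $f(\boldsymbol m)\to1$, so every such composition has height at least $1-o(1)$. On the other hand, $x_1\tanh(R^2)/R^2\le f\le1$. Joint-Lin therefore has height at most $\frac12+o(1)$.

### 5.2. Performance on overlapping windows

Let $\sigma$ be ReLU or the identity. Take two windows with weights $+1$ and $-1$ that share two inputs with range $[0,1]$. Give all other inputs the range $[-\delta,\delta]$, where $0<\delta<1$.

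Each window has $\operatorname{cav}=1$ and $\operatorname{vex}=\frac12$. Every method that bounds the windows separately thus has height at least $1$, even if it uses the exact convex hull of each window. This includes Ti-Lin, MaxLin and Hybrid-Lin.

However, $|\Phi|\le\delta$. Theorem 4 gives height at most $2(1+\varepsilon)\delta$, so the improvement factor is unbounded as $\delta\to0$.

## 6. Conclusion

We extended the neuron-wise optimality of Ti-Lin to activation+MaxPool blocks, showed when exact layer-wise optimality is tractable, and gave a linear-time approximation scheme for fixed convolutional stacks. As in [1], optimality refers to the zone over a given box, and it does not imply the largest certified radius on every instance. The block bounds are inexpensive. Making the patch bounds practical remains open.

## 7. Appendix

### 7.1. Proof of Theorem 1

**Upper linear bound.** For $\boldsymbol x\in D$, we have $f(\boldsymbol x)\le\gamma(x_1)\le\lambda(x_1)$.

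**Lower linear bound.** The convex case is immediate, so let $\sigma$ be S-shaped. Let $h$ interpolate the points $(v_k,h_k)$ linearly and be constant after $v_q$. We claim that

$$
h\text{ is concave and non-decreasing},\qquad h\le\sigma\text{ on }[v_0,\infty),\qquad h(s)=\sigma(s).\tag{4}
$$

The first two assertions follow if $h_k=\kappa(v_k)$ for all $k$, for some concave non-decreasing $\kappa\le\sigma$ on $[v_0,\infty)$.

We first record how tangents meet $\sigma$. If $s\ge z_*$, then $\sigma<T_s$ on $(s,\infty)$. If $s<z_*$, then $\sigma-T_s$ is positive on $(-\infty,z_*]\setminus\{s\}$ and concave on $[z_*,\infty)$. In that case there is $e\in(z_*,\infty]$ such that $\sigma>T_s$ on $(s,e)$ and $\sigma<T_s$ beyond $e$. The non-decreasing function $\min\{T_s,\sigma\}$ is then affine up to $e$ and concave on $[z_*,\infty)$. These two intervals overlap, so it is concave everywhere.

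*Case 1.* Here $s<v_j$ and $T_s(v_j)=\sigma(v_j)$. Hence $s<z_*$ and $e=v_j$, and we may take $\kappa=\min\{T_s,\sigma\}$. Moreover, $h=T_s$ on $[v_0,v_j]$, which contains $s$.

*Case 2 with $j\ge2$.* Here $s=s_{j-1}<v_{j-1}$, and minimality of $j$ gives $T_s(v_{j-1})<\sigma(v_{j-1})$. Hence $s<z_*$ and $v_{j-1}<e$. If $j\le q$, then $T_s(v_j)\ge\sigma(v_j)$, so $v_j\ge e$. Again take $\kappa=\min\{T_s,\sigma\}$. Now $h=T_s$ on $[v_0,v_{j-1}]$, which contains $s$.

*Case 2 with $j=1$.* Here $s=v_0$, all $h_k$ equal $\sigma(v_k)$, and $\sigma'(v_0)\ge\beta_1$. By the mean value theorem, $\sigma'(\xi)=\beta_1$ for some $\xi\in(v_0,v_1)$. Since $\sigma'(\xi)\le\sigma'(v_0)$, we have $\xi>z_*$. Thus $\sigma'\ge\beta_1$ on $[v_0,\xi]$ and $\sigma'\le\beta_1$ afterwards, so the chord over $[v_0,v_1]$ lies below $\sigma$. Let $\kappa$ equal this chord up to $v_1$ and equal $\sigma$ afterwards. It is concave because $v_1>z_*$ and $\sigma'(v_1)\le\beta_1$. Also $h(s)=h_0=\sigma(s)$.

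This proves (4). Consequently $a_k:=\beta_k-\beta_{k+1}\ge0$, and comparing slopes gives

$$
h(z)=h_0+\sum_{k=1}^q a_k\big(\min\{z,v_k\}-v_0\big),\qquad z\ge v_0.\tag{5}
$$

For $\boldsymbol x\in D$, put $z=\max_i x_i\ge v_0$. Since $x_{i_k}\le\min\{z,v_k\}$, we obtain
$$L(\boldsymbol x)\le h(z)\le\sigma(z)=f(\boldsymbol x).\qquad∎$$

### 7.2. Proof of Theorem 2

By soundness and (1), it suffices to find random points of mean $\boldsymbol m$ with $\mathbb Ef\ge U(\boldsymbol m)$ and with $\mathbb Ef\le L(\boldsymbol m)$.

**Upper linear bound.** By (1), there is $X_1$ with mean $m_1$ and $\mathbb E\gamma(X_1)=U(\boldsymbol m)$. Let $E$ be the event $\sigma(X_1)<M_2$, and let $\theta=\Pr(E)$. Choose $z_i\in[l_i,u_i]$ with $\sigma(z_i)=M_i$. Keep every input other than the first two at its midpoint.

Suppose that $\theta\le\frac12$. Put $X_2=z_2$ on $E$, and otherwise put
$$X_2=m_2+\frac{\theta}{1-\theta}(m_2-z_2).$$
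Then $X_2\in[l_2,u_2]$, $\mathbb EX_2=m_2$ and $f(X)\ge\gamma(X_1)$, as required.

Suppose instead that $\theta>\frac12$. Then
$$U(\boldsymbol m)\le\theta M_2+(1-\theta)M_1\le\tfrac12(M_1+M_2).$$
Choose the first two inputs uniformly from $(z_1,2m_2-z_2)$ and $(2m_1-z_1,z_2)$. This random point has mean $\boldsymbol m$ and satisfies $\mathbb Ef\ge\frac12(M_1+M_2)$.

**Lower linear bound.** In the convex case, $L(\boldsymbol m)=f(\boldsymbol m)$. The same holds in the S-shaped case when $j=q+1$, because then $L(\boldsymbol x)=T_{w_q}(x_{i_q})$.

Assume $j\le q$, and put $\pi=(w_j-s)/(v_j-s)$. As $s$ runs from $s_{j-1}$ to $s_j$, this ratio decreases from $p_j$ to $p_{j+1}$. We can therefore define a random variable $Z\ge v_0$ by
$$
\Pr(Z=s)=1-\pi,\qquad \Pr(Z=v_j)=\pi-p_{j+1},\qquad
\Pr(Z=v_k)=p_k-p_{k+1}\quad(k>j).
$$

Let $\Gamma(z)=\mathbb E\min\{Z,z\}$. Its right derivative is $\Pr(Z>z)$, so
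$$
\Gamma(z)=\begin{cases}z,&z\le s,\\ s+\pi(z-s),&s\le z\le v_j,\\ G(z),&z\ge v_j.\end{cases}
$$
The diagonal lies above $G$, and the middle line supports $G$ at $v_j$. Hence $\Gamma(u_i)\ge G(u_i)\ge m_i$ when $u_i>v_0$. When $u_i\le v_0$, we have $\Gamma(u_i)=u_i>m_i$.

Define
$$X_i=l_i+\frac{m_i-l_i}{\Gamma(u_i)-l_i}\big(\min\{Z,u_i\}-l_i\big).$$
Then $l_i\le X_i\le\min\{Z,u_i\}$ and $\mathbb EX_i=m_i$. In particular, $f(X)\le\sigma(Z)$.

We next check that $a_k>0$ implies $\Gamma(v_k)=w_k$.

- For $k\ge j$, the equality holds by the formula for $\Gamma$.
- For $k\le j-2$, we have $a_k=0$.
- For $k=j-1\ge1$, we have $a_k=0$ in Case 1. In Case 2, $\pi=p_j$ and $s<v_{j-1}$, so $\Gamma(v_{j-1})=w_{j-1}$.

Taking expectations in (5) now gives $\mathbb Eh(Z)=L(\boldsymbol m)$. By (4) and the definition of $h_k$, we have $h=\sigma$ on the support of $Z$. Therefore
$$L(\boldsymbol m)=\mathbb E\sigma(Z)\ge\mathbb Ef(X).\qquad∎$$

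### 7.3. Proof of Theorem 3

**Part 1** follows from Lemma 1.

**Part 2.** Let $B_i$ consist of $l_i$, $u_i$ and the breakpoints of $\sigma$ between them. Put $\Lambda=\sigma(\bigcup_iB_i)$. Let $Z_i$ consist of $B_i$ and all $z\in[l_i,u_i]$ that lie on a non-constant piece and satisfy $\sigma(z)\in\Lambda$. These sets have polynomial size.

We claim that, for every $\boldsymbol a$, the function $\Phi(\boldsymbol x)-\boldsymbol a\cdot\boldsymbol x$ attains its maximum over $D$ on $\prod_iZ_i$. Confine each $x_i$ between consecutive points of $B_i$, and fix a non-strict ordering of the values $\sigma(x_i)$. This covers $D$ by polytopes on which $\Phi$ is affine.

Suppose that a vertex of such a polytope has $x_i\notin Z_i$. If $x_i$ lies inside a constant piece, it can be moved slightly in both directions. Otherwise $y=\sigma(x_i)\notin\Lambda$, so every input with activation value $y$ lies inside a non-constant piece. These inputs can be moved together so that $y$ slightly increases or decreases. Both situations are impossible at a vertex, which proves the claim.

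For an interval $I$ and $y\in\Lambda$, let $V(I,y)$ be the maximum of
$$\sum_{W\subseteq I}c_W\max_{i\in W}\sigma(x_i)-\sum_{i\in I}a_ix_i$$
over $x_i\in Z_i$ with $\sigma(x_i)\le y$ for all $i\in I$. Put $V(\emptyset,y)=0$. Conditioning on the position and value of an input with the largest activation gives
$$
V(I,y)=\max_{\substack{i\in I,\ z\in Z_i\\ \sigma(z)\le y}}
\Big[\sigma(z)\!\!\sum_{W:\,i\in W\subseteq I}\!\!c_W-a_iz+V(I_{<i},\sigma(z))+V(I_{>i},\sigma(z))\Big].
$$
Here we use that every window not containing $i$ lies on one side of $i$.

Feasibility of a state does not depend on $\boldsymbol a$, so we delete infeasible states and the choices that use them. Treat $\boldsymbol a$ and the remaining $V(I,y)$ as variables, replace each maximum by linear inequalities, and minimize
$$\boldsymbol a\cdot\boldsymbol m+V(\{1,\dots,N\},\max\Lambda).$$
For fixed $\boldsymbol a$, induction on $|I|$ shows that the true values form the least feasible solution. Thus the last variable is the least sound intercept for the slope $\boldsymbol a$, and the program returns a tightest upper bound. Applying it to $-\Phi$ gives the lower bound.

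**Part 3.** We reduce from maximum independent set in planar graphs of maximum degree three, which is NP-hard [22].

*Step 1: a square lattice inside the layer.* Let $\Delta$ be the largest multiple of $\tau$ that is at most $K-1$. Then $\tau\le\Delta<K\le2\Delta$. The window with corner $(i\Delta,j\Delta)$ contains exactly four points of $\Delta\mathbb Z^2$. Exactly two of them belong to
$$\{\Delta(\xi+\zeta,\ \xi-\zeta):\xi,\zeta\in\mathbb Z\}.$$
These pairs are precisely the edges of the square lattice with coordinates $(\xi,\zeta)$.

Take a finite subgraph of this lattice, translated into the image. Give unused windows weight zero, and give unused inputs an interval below all the others. Since $2\max\{x,y\}=x+y+|x-y|$, the layer can realize any function

$$
\sum_{\text{edges }pp'}c_{pp'}|x_p-x_{p'}|\tag{6}
$$

up to a known affine function. Adding an affine function merely adds it to the tightest bounds. Translating all intervals by a common constant makes them positive, so the construction also works for ReLU.

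*Step 2: encoding independent sets.* Let the given graph have $n$ vertices and independence number $\alpha$. Define
$$\varphi(z)=\min\{3z,z,1\}=\tfrac32z+\tfrac12-|z|-\tfrac12|z-1|,$$
$$\Psi(\boldsymbol y)=\sum_v\varphi(y_v)-\sum_{\text{edges }vw}\min\{y_v,y_w\}.$$
For $z>0$, put $S_z=\{v:y_v>z\}$ and $S'_z=\{v:y_v<-z\}$. Let $e(S)$ count the edges inside $S$, and let $e'(S)$ count the edges meeting $S$. Then
$$
\Psi(\boldsymbol y)=\int_0^\infty\big(\mathbf 1_{z<1}|S_z|-e(S_z)\big)\,dz
+\int_0^\infty\big(e'(S'_z)-3|S'_z|\big)\,dz\le\alpha,
$$
because $|S|-e(S)\le\alpha$ and $e'(S)\le3|S|$.

Let $I$ be a maximum independent set, and put $\theta=1/(4n)$. Let $Y=\mathbf 1_I$ with probability $1-\theta$. For each $v$, with probability $\theta/n$, let $Y$ vanish outside $v$ and have
$$Y_v=\frac n\theta\big(1-(1-\theta)\mathbf 1_I(v)\big)\in[0,4n^2].$$
Then $\mathbb EY=\boldsymbol 1$. Since $\Psi\ge0$ at these last $n$ points, $\mathbb E\Psi(Y)\ge(1-\theta)\alpha\ge\alpha-\frac14$.

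*Step 3: embedding.* Attach two leaves $v^0,v^1$ to each vertex $v$. In $\Psi$, replace $|y_v|$ by $|y_v-y_{v^0}|$ and $|y_v-1|$ by $|y_v-y_{v^1}|$. Using $2\min\{y,y'\}=y+y'-|y-y'|$, the resulting function $\Psi^+$ is an affine function plus one term $c_e|y-y'|$ for each edge of the enlarged graph. There are at most $4n$ edges, and $|c_e|\le1$.

Every planar graph of maximum degree four has a subdivision in a square grid of polynomial size, and such a subdivision can be found in polynomial time [23]. Apply this after moving the two leaves of each $v$ to a new neighbour of $v$, which we then regard as part of $v$. We obtain disjoint grid trees, one for each vertex of the enlarged graph, and a grid edge joining the appropriate trees for each of its edges. Choose a root in each tree.

Define $\Phi$ by evaluating the affine part of $\Psi^+$ at the roots, evaluating each absolute value on its joining edge, and subtracting $4n\,\omega(\boldsymbol x)$, where
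$$\omega(\boldsymbol x)=\sum_{\text{tree edges }pp'}|x_p-x_{p'}|.$$
Up to an affine function, this has the form (6). Inputs in the tree of an original vertex receive the interval $[1-4n^2,1+4n^2]$. Inputs in the tree of $v^i$ receive $[i-\frac1{6n},\,i+\frac1{6n}]$.

Let $\boldsymbol y$ be the root values. Replacing the endpoints of a joining edge by their roots changes its term by at most $\omega(\boldsymbol x)$. Hence
$$\Phi(\boldsymbol x)\le\Psi^+(\boldsymbol y)\le\Psi(\boldsymbol y)+\tfrac32n\cdot\tfrac1{6n}\le\alpha+\tfrac14.$$
Conversely, copy $Y_v$ throughout the tree of $v$, and keep the leaf trees at their midpoints. This random point has mean $\boldsymbol m$, so (1) gives $\operatorname{cav}(\Phi)\ge\alpha-\frac14$.

Thus rounding $\operatorname{cav}(\Phi)$ yields $\alpha$. All weights and intervals are polynomially bounded, so $H(\Phi)\le Q(n)$ for a polynomial $Q$. With $\varepsilon=1/(5Q(n))$, a $(1+\varepsilon)$-tight pair satisfies $0\le U(\boldsymbol m)-\operatorname{cav}(\Phi)\le\frac15$. Rounding $U(\boldsymbol m)$ still yields $\alpha$. ∎

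### 7.4. Proof of Theorem 4

**Soundness.** It suffices to prove

$$
\sum_{P\in\mathcal P}\operatorname{sgn}(P)\Phi_P=t^d\big(\Phi-\Phi(\boldsymbol m)\big).\tag{7}
$$

By linearity, consider one term $g$, which depends on a set $C$ of image positions inside a cube of side $r$. For $S\subseteq C$, put
$$g^S=\sum_{A\subseteq S}(-1)^{|S\setminus A|}g_A.$$
Since $g_\emptyset=0$, Möbius inversion gives
$$g_P=\sum_{\emptyset\ne S\subseteq P\cap C}g^S,\qquad
g-g(\boldsymbol m)=\sum_{\emptyset\ne S\subseteq C}g^S.$$

Let the bounding box of a non-empty $S$ have side lengths $b_1,\dots,b_d\le r$. The number of patches with side lengths $a_\nu\in\{\rho,\rho+t\}$ that contain $S$ is $\prod_\nu(a_\nu-b_\nu+1)$, since every factor is non-negative. All these patches meet the image. The total signed coefficient of $g^S$ is therefore
$$\prod_{\nu=1}^d\big[(\rho+t-b_\nu+1)-(\rho-b_\nu+1)\big]=t^d.$$
This proves (7).

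**Height.** By Lemma 1, the height equals $t^{-d}\sum_PH(\Phi_P)$.

Divide the patches with side lengths $(a_1,\dots,a_d)$ into classes according to their corner, taken modulo $a_\nu+\rho$ along each axis $\nu$. Two distinct patches in a class are at distance at least $r$ along some axis. Hence they are disjoint, and no term of $\Phi$ depends on both. If $A$ is the union of a class $\mathcal C$, it follows that $\Phi_A=\sum_{P\in\mathcal C}\Phi_P$. Lemma 1 gives
$$\sum_{P\in\mathcal C}H(\Phi_P)=H(\Phi_A)\le H(\Phi).$$
The total number of classes is at most
$$\sum_{\boldsymbol a\in\{\rho,\rho+t\}^d}\ \prod_\nu(a_\nu+\rho)=(t+4\rho)^d.$$
Summing over the classes proves (3).

**Time complexity.** Take $t=\max\{1,\lceil8d\rho/\varepsilon\rceil\}$. The factor in (3) is then at most $e^{\varepsilon/2}\le1+\varepsilon$. There are at most $2^d(\rho+t)^dN=O(N)$ patches.

For a fixed architecture, each $\Phi_P$ involves a bounded number of inputs and neurons, since the terms not meeting $P$ cancel. Enumerating the linear pieces of these neurons covers the box of the patch by a bounded number of polytopes on which $\Phi_P$ is affine. An affine bound is sound exactly when it is sound at all their vertices. Thus $L_P$ and $U_P$ solve linear programs of bounded size and take $O(1)$ arithmetic operations.

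Finally, consider one two-dimensional layer (2) with fixed $K$ and fixed piecewise linear $\sigma$. The channels can be treated separately by Lemma 1. The vertex argument in Part 2 of Theorem 3 does not use the shape of the windows. Apply it to a patch, with $B_i=\{m_i\}$ for the frozen inputs in windows meeting the patch. Each free input then has $O(\varepsilon^{-2})$ candidate values.

Maximizing $\pm\Phi_P-\boldsymbol a\cdot\boldsymbol x$ is now a longest-path problem in an acyclic graph whose states are assignments to $K$ consecutive rows. There are $(2/\varepsilon)^{O(1/\varepsilon)}$ states, and the arc lengths are affine in $\boldsymbol a$. Replacing maxima by inequalities, as before, gives linear programs of the size stated in Section 4.4. ∎

### 7.5. Proof of Theorem 5

Use the lattice from Step 1 in Section 7.3. Put $R=\lceil2b/\Delta\rceil$, and take the boundary cycle of $[0,R]^2$ in the coordinates $(\xi,\zeta)$. Split its vertices into three arcs:
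$$A_1=\{(\xi,0):0\le\xi<R\},\qquad A_2=\{(0,\zeta):0<\zeta<R\},\qquad A_3=\text{the remaining vertices}.$$

Two lattice points in one $b\times b$ patch have $\ell_1$ distance less than $b/\Delta$ in these coordinates. If a patch contains $(\xi,0)\in A_1$ and a point of $A_2$, then $\xi<b/\Delta$. Every point of $A_3$ is at distance at least $R-\xi>b/\Delta$ from $(\xi,0)$. Hence no patch meets all three arcs.

Give the inputs on the cycle the interval $[0,1]$. In (6), give weight $+1$ to the edge joining $A_1$ and $A_2$, and weight $-1$ to every other edge of the cycle. The affine difference between (6) and the layer does not affect the claim, so we call this function $\Phi$. The triangle inequality gives $-4R\le\Phi\le0$, and $\Phi(\boldsymbol m)=0$. Thus $\operatorname{cav}(\Phi)=0$. Since $\Phi$ is not affine, $\Delta\ge K/2$ and $b\ge K$, we have
$$0<H(\Phi)\le4R\le20b/K.$$

On the cycle, let $X^0$ be all zeros or all ones with equal probability. For $\nu=1,2,3$, let $X^\nu$ be the indicator of $A_\nu$ or of its complement with equal probability. Keep the other inputs at their midpoints. All four random points have mean $\boldsymbol m$. Define the linear functional
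$$\mathcal E(g)=\tfrac12\big(\mathbb Eg(X^0)+\mathbb Eg(X^1)+\mathbb Eg(X^2)-\mathbb Eg(X^3)\big).$$
The values of $\Phi$ at these four random points are $0,0,0,-2$, so $\mathcal E(\Phi)=1$.

If $g$ does not depend on $A_3$, then $\mathbb Eg(X^3)=\mathbb Eg(X^0)$. If it does not depend on $A_1$, then $\mathbb Eg(X^3)=\mathbb Eg(X^2)$. If it does not depend on $A_2$, then $\mathbb Eg(X^3)=\mathbb Eg(X^1)$. In each case the negative term cancels, and (1) gives $\mathcal E(g)\le\operatorname{cav}(g)$.

This applies to every summand of a patch decomposition of $\Phi$. The sum $U$ of their upper bounds therefore satisfies $U(\boldsymbol m)\ge\mathcal E(\Phi)=1$. Any sound lower bound satisfies $L(\boldsymbol m)\le\operatorname{vex}(\Phi)=-H(\Phi)$. Hence the height is at least
$$H(\Phi)+1\ge\Big(1+\frac K{20b}\Big)H(\Phi).\qquad∎$$
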